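# Stochastic Packing-Market Planning by Counting Conflicts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Golovin's Stochastic Packing-Market Planning problem (SPMP), a planner announces deals of at most $k$ elements each. The deals are accepted independently at random, and the planner must compensate those that are accepted but not executed. Suppose each compensation cost is nonnegative and at most $\rho\le 1$ times the payoff of its deal. Golovin proved that a linear programming based algorithm, followed by a greedy second stage, has approximation ratio at most $4k/(1-\rho/2)$. We give a short, self-contained proof, in which one deterministic inequality about intersecting pairs of deals replaces the separate probabilistic estimates of payoff and compensation. It yields the better ratio $8k/(3-\rho)$ for the same algorithm. After a change of one parameter, it also yields a deterministic $2(1+\rho)k$ approximation for every $\rho\ge 0$.

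**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory, Economics

**Keywords:** Approximation Algorithms, Stochastic Optimization, Set Packing, Overbooking

## 1. INTRODUCTION

A seller who expects some offers to be declined has good reason to make more offers than can be honored. An airline, for instance, may propose several itineraries that share a seat. If one traveler accepts, the seat is filled. If two accept, one must be turned away and compensated. The airline thus has to weigh empty seats against broken promises, across many overlapping itineraries at once.

Golovin [6] formalized this tradeoff as follows. We are given a finite ground set $V$ and a collection $\mathcal D$ of subsets of $V$, called *deals*, each of size at most $k$. Deal $S$ has a probability $p(S)$, a payoff $w(S)\ge 0$, and a compensation cost $c(S)\ge 0$. The planner *notifies* a collection $\mathcal D'\subseteq\mathcal D$, and then:

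1. Each notified deal $S$ is accepted independently with probability $p(S)$. The notified and accepted deals are called *active*, and form a set $\mathcal F$.
2. The planner *executes* a pairwise disjoint collection $P\subseteq\mathcal F$. The deals in $L:=\mathcal F\setminus P$ are *lost*.
3. The planner's profit is $\sum_{S\in P}w(S)-\sum_{S\in L}c(S)$.

Let $\mathrm{OPT}$ be the largest expected profit of any strategy, and let $\rho\ge 0$ satisfy $c(S)\le\rho\,w(S)$ for all $S$. The main theorem of [6] (Theorem 4.1 there) states that if $\rho\le1$, then the algorithm in Figure 1 below has approximation ratio at most $4k/(1-\rho/2)$.

### Our Contributions.

We give a simpler proof of this theorem, for the same algorithm and under the same hypotheses. The original proof has four parts:

1. a linear programming bound on $\mathrm{OPT}$;
2. a lower bound on the payoff of an auxiliary second stage that keeps only isolated deals, using a product formula and the estimate $1-t\ge4^{-t}$ on $[0,1/2]$;
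3. an upper bound on the compensation paid by the greedy second stage, using a charging argument conditioned on its output;
4. a comparison of the two second stages, so that these bounds can be combined.

We keep the first part and replace the other three by one observation: *a lost deal is worth at most the average of itself and the deal that displaced it.* This bounds the lost payoff by a sum over intersecting pairs of active deals. The sum does not depend on what the second stage does, and its expectation takes one line to compute. No auxiliary algorithm, conditioning, or exponential estimate is needed.

The ratio that comes out is $8k/(3-\rho)$, which is smaller than the original $8k/(2-\rho)$. The whole proof is in Sections 2 and 3, and uses no outside results. Section 4 derives the deterministic $2(1+\rho)k$ approximation as a by-product.

### 1.1 Related Work.

The problem, the algorithm, and the linear programming bound of Section 2 are Golovin's [6]. His Lemma 4.3 also uses the fact that a deal rejected by the greedy algorithm meets an executed deal of at least the same payoff. He charges the loss to the executed deal, whereas we divide it between the two. We know of no later proof of his theorem.

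The closest argument we know is that of Bansal, Gupta, Li, Mestre, Nagarajan, and Rudra [2]. They give a $2k$ approximation for stochastic $k$-set packing in the probing model of Dean, Goemans, and Vondrák [4], which has no compensation costs. Brubach, Sankararaman, Srinivasan, and Xu [3] later improved the ratio to $k+o(k)$. Bansal et al. scan the items in uniformly random order, so that each competitor of an item precedes it with probability $1/2$. Carried over to SPMP, their argument would give our estimate (3.1) for a different second stage, one that shuffles the active deals. It does not apply to the greedy order, where a deal may come after all of its competitors. Lemma 3.2 obtains the same factor $1/2$ for the greedy order, with no random permutation. Epstein and Ma [5] study a related problem in which simultaneous offers are made for a single pool of positions, with a linear penalty for overbooking.

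Sampling vertices and then paying for one endpoint of each surviving edge is the classical deletion argument for independent sets; see Alon and Spencer [1, Chapter 3]. Degree-based guarantees for greedy algorithms on weighted graphs are given by Sakai, Togasaki, and Yamazaki [7]. Our proof is a weighted deletion argument, and we claim no novelty for that technique. The contribution is to show that it handles payoff and compensation together, and so proves Golovin's theorem directly.

### Notations and Conventions.

For a function $f$ on deals and a collection $\mathcal B\subseteq \mathcal D$, write $f(\mathcal B):=\sum_{S\in\mathcal B}f(S)$. Let $\mathcal D_v$ be the set of deals containing the element $v$. Let $N(S)$ be the set of deals *other than $S$* that intersect $S$. We assume $k\ge1$, and we discard deals with $p(S)=0$, since they are never active.

## 2. BOUNDING THE OPTIMUM

For $0<\beta\le1$, let $LP(\beta)$ be the following linear program, and let $Z^*(\beta)$ be its optimal value.

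$$
\begin{aligned}
\text{maximize}\quad & \sum_{S\in\mathcal D}w(S)x(S)\\
\text{subject to}\quad & 0\le x(S)\le p(S) && \forall S\in\mathcal D\\
& x(\mathcal D_v)\le\beta && \forall v\in V
\end{aligned}
$$

**LEMMA 2.1.** *For all $0<\beta\le 1$, we have $Z^*(\beta)\ge\beta\cdot\mathrm{OPT}$.*

PROOF. Let $q(S)$ be the probability that an optimal strategy executes $S$. Only accepted deals are executed, so $q(S)\le p(S)$. At most one executed deal contains $v$, so $q(\mathcal D_v)\le1$. Hence $\beta q$ is feasible for $LP(\beta)$. Since compensation costs are nonnegative, its value is $\beta\sum_S w(S)q(S)\ge\beta\cdot\mathrm{OPT}$. $\square$

## 3. THE MAIN ALGORITHM

Figure 1 gives Golovin's algorithm, together with the greedy second stage used in his analysis.

> **First stage.** Set $\beta:=1/(2k)$ and find an optimal solution $x$ of $LP(\beta)$. Notify each deal $S$ independently with probability $x(S)/p(S)$.
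>
> **Second stage.** Scan the active deals in nonincreasing order of payoff, breaking ties arbitrarily. Execute each one that is disjoint from all deals executed so far.

**Figure 1: The SPMP algorithm of [6].**

**THEOREM 3.1.** *Suppose $0\le c(S)\le\rho\,w(S)$ for all $S\in\mathcal D$, where $0\le\rho\le1$. Then the profit $A$ of the algorithm in Figure 1 satisfies*

$$
\mathbf E[A]\;\ge\;\frac{3-\rho}{8k}\,\mathrm{OPT}\;\ge\;\frac{1-\rho/2}{4k}\,\mathrm{OPT}.
$$

### 3.1 Analysis

We first bound the payoff of the lost deals for a fixed active set, and then take expectations.

**LEMMA 3.2.** *For every active set $\mathcal F$, the set $L$ of deals lost by the greedy second stage satisfies*

$$
w(L)\;\le\;\frac12\sum_{S\in\mathcal F}w(S)\,|N(S)\cap\mathcal F|.
$$

PROOF. For each lost deal $T$, choose an executed deal $b(T)$ that intersects $T$ and was scanned before it. Then $w(T)\le w(b(T))$. The unordered pairs $\{T,b(T)\}$ are distinct, because $T$ is the only lost member of its pair. Therefore

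$$
w(L)\;\le\;\sum_{T\in L}\frac{w(T)+w(b(T))}{2}\;\le\;\sum_{\{S,T\}}\frac{w(S)+w(T)}{2},
$$

where the last sum is over all unordered pairs of distinct, intersecting deals in $\mathcal F$. Each $S\in\mathcal F$ lies in exactly $|N(S)\cap\mathcal F|$ such pairs. $\square$

PROOF OF THEOREM 3.1. Write $Z:=Z^*(\beta)=\sum_S w(S)x(S)$. Each deal $S$ is active independently with probability $\frac{x(S)}{p(S)}\cdot p(S)=x(S)$, so $\mathbf E[w(\mathcal F)]=Z$. The constraints of $LP(\beta)$ give $x(N(S))\le\sum_{v\in S}x(\mathcal D_v)\le k\beta$. By Lemma 3.2 and linearity of expectation,

$$
\mathbf E[w(L)]\;\le\;\frac12\sum_{S\in\mathcal D}w(S)\sum_{T\in N(S)}x(S)x(T)\;\le\;\frac{k\beta}{2}\,Z. \tag{3.1}
$$

The profit is $A=w(\mathcal F)-w(L)-c(L)\ge w(\mathcal F)-(1+\rho)\,w(L)$. Hence

$$
\mathbf E[A]\;\ge\;\Bigl(1-\frac{(1+\rho)k\beta}{2}\Bigr)Z. \tag{3.2}
$$

For $\beta=1/(2k)$ the factor in parentheses is $(3-\rho)/4$, and $Z\ge\mathrm{OPT}/(2k)$ by Lemma 2.1. Thus $\mathbf E[A]\ge\frac{3-\rho}{8k}\mathrm{OPT}$. Finally, $\frac{3-\rho}{8k}\ge\frac{2-\rho}{8k}=\frac{1-\rho/2}{4k}$. $\square$

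### A Word on Other Second Stages.

The guarantee clearly passes to any second stage that earns at least the greedy profit, such as an optimal one. It also passes to any second stage whose packing has at least the greedy payoff, such as a maximum weight packing. Such a rule can only decrease $w(L)$, so (3.1) and (3.2) still hold.

## 4. A DETERMINISTIC ALGORITHM

The derivation of (3.2) is valid for all $0<\beta\le1$ and all $\rho\ge0$. We may therefore tune $\beta$. Since the bound involves only single deals and pairs, we may also remove the randomness by the standard method of conditional expectations [1].

**COROLLARY 4.1.** *Let $\rho\ge0$, and suppose $0\le c(S)\le\rho\,w(S)$ for all $S\in\mathcal D$. A deterministic polynomial time algorithm finds a collection of deals to notify whose expected profit, under the greedy second stage, is at least $\mathrm{OPT}/(2(1+\rho)k)$.*

PROOF. For $y\in[0,1]^{\mathcal D}$, define

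$$
\Phi(y):=\sum_{S\in\mathcal D}w(S)p(S)y(S)\Bigl(1-\frac{1+\rho}{2}\sum_{T\in N(S)}p(T)y(T)\Bigr).
$$

If $y$ is the indicator vector of the notified deals, then each $S$ is active independently with probability $p(S)y(S)$. Lemma 3.2 and the inequality $A\ge w(\mathcal F)-(1+\rho)w(L)$ then give $\mathbf E[A]\ge\Phi(y)$.

Set $\beta:=1/((1+\rho)k)$, let $x$ be optimal for $LP(\beta)$, and start from $y(S):=x(S)/p(S)$. Using $x(N(S))\le k\beta$ and Lemma 2.1, we get

$$
\Phi(y)\;\ge\;\tfrac12 Z^*(\beta)\;\ge\;\frac{\mathrm{OPT}}{2(1+\rho)k}.
$$

Since $S\notin N(S)$, the function $\Phi$ is affine in each coordinate. So we can set the coordinates to $0$ or $1$, one at a time, without decreasing $\Phi$. Notify the deals whose coordinate ends at $1$. $\square$

## 5. CONCLUSIONS AND OPEN PROBLEMS

Golovin's approximation theorem follows from a linear programming bound and a count of intersecting pairs, and this route also improves its constant. We have not treated the sparsification and mechanism design results of [6]. Two questions are left unanswered here.

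1. *The exact ratio.* On an instance with a single deal of size $k$ and $p=1$, the algorithm in Figure 1 earns exactly $\mathrm{OPT}/(2k)$ in expectation. For $\rho\le 1$, its worst case ratio therefore lies between $2k$ and $8k/(3-\rho)$. What is the true value?
2. *Correlated acceptances.* Estimate (3.1) uses independence only for pairs of intersecting deals. What can be guaranteed when such pairs are positively correlated? This is part of Golovin's question about general distributions.

## 6. REFERENCES

[1] Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[2] Nikhil Bansal, Anupam Gupta, Jian Li, Julián Mestre, Viswanath Nagarajan, and Atri Rudra. When LP is the cure for your matching woes: Improved bounds for stochastic matchings. *Algorithmica*, 63:733–762, 2012.

[3] Brian Brubach, Karthik Abinav Sankararaman, Aravind Srinivasan, and Pan Xu. Algorithms to approximate column-sparse packing problems. arXiv:1711.02724, 2017.

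[4] Brian C. Dean, Michel X. Goemans, and Jan Vondrák. Adaptivity and approximation for stochastic packing problems. In *SODA '05*, pages 395–404, 2005.

[5] Boris Epstein and Will Ma. Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059, 2022.

[6] Daniel Golovin. Stochastic packing-market planning. In *EC '07: Proceedings of the 8th ACM Conference on Electronic Commerce*, 2007.

[7] Shuichi Sakai, Mitsunori Togasaki, and Koichi Yamazaki. A note on greedy algorithms for the maximum weighted independent set problem. *Discrete Applied Mathematics*, 126:313–322, 2003.
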